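# Sharp Bounds on Critical Regions for Parametric Large Margin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the dual of a support vector machine (SVM) whose $N$ sample weights are parameters. Parametric Dual Maximization and solution path algorithms both divide the parameter space into critical regions, on which the solution has a closed form. The trivial upper bound on their number is $3^N$, and the known worst-case regularization path has $\Omega(2^{N/2})$ pieces. In this paper, we determine the worst case for positive definite kernel matrices. (1) The largest number of critical regions is $\frac12 3^N-O(2^N)$: asymptotically half of all sample partitions can occur for one data set, and no more. (2) The ordinary regularization path, with all weights equal, has $\Theta(3^N)$ pieces in the worst case. We also show that the worst case for the semi-supervised SVM with two labeled and $n$ unlabeled points is $\Theta(5^n)$ regions. All lower bounds hold for both linear and Gaussian kernels, in dimension linear in the sample size.

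## 1 Introduction

Many learning procedures solve one SVM repeatedly under changing sample weights. In (Hastie et al. 2004) a common weight is varied for model selection, and in (Karasuyama et al. 2012) the weights move independently. The authors of (Zhou, Kang, and Spanos 2017) treat the weights as decision variables, which turns semi-supervised, latent and robust SVMs into convex maximization problems. Their Parametric Dual Maximization (PDM) stores the critical regions it meets and reuses the closed-form solution on each. Their Theorem 2 states that the regions are finite in number, and the remark after it warns that the number may be exponential. We ask how far this finiteness statement can be improved.

Each sample has three possible roles, so there are at most $3^N$ regions. The closest lower bound we know is that of (Gärtner, Jaggi, and Maria 2012), where a regularization path with $\Omega(2^{N/2})$ pieces is built in dimension linear in $N$. For the Lasso with $d$ variables, the worst-case path has exactly $(3^d+1)/2$ pieces (Mairal and Yu 2012). That work excludes opposite sign patterns for its upper bound and uses rapidly decreasing scales for its lower bound. We borrow both ideas. Recursive examples of this kind go back to (Klee and Minty 1972) and (Murty 1978).

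The Lasso dual has box constraints, so base 3 is a natural guess for the SVM. Yet the Lasso result settles neither of our two main questions. The reduction of (Jaggi 2014) doubles the number of samples and leads to an SVM dual without upper bounds. Any reduction that keeps even one auxiliary sample in a fixed role reaches at most a third of the partitions, which is below the true answer. Finally, equal weights restrict the sum of the dual variables in each class, and such restrictions are absent from the Lasso.

Our contributions are as follows. (1) We show that a partition and its mirror image exclude each other throughout the weight space. (2) We give an explicit kernel matrix that meets the resulting bound up to $O(2^N)$. For the non-degenerate regions used by PDM, this determines the first two terms of the worst-case count. (3) We raise the lower bound for the equal-weight path from $\Omega(2^{N/2})$ to the optimal order $3^N$.

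Section 2 fixes the formulation. Section 3 counts regions in the full weight space, Section 4 treats equal weights, and Section 5 treats semi-supervised learning. Complete proofs are in the supplementary material that follows the references.

## 2 Weighted Large Margin Learning

Take samples $(x_i,y_i)$, $i=1,\dots,N$, with $y_i\in\{-1,+1\}$. Let $K_{ik}=\kappa(x_i,x_k)$ be their kernel matrix and $Q_{ik}=y_iK_{ik}y_k$. Given costs $c_i>0$ and a parameter $p$ in a convex set $\mathbb P$, the inner problem of PDM is

$$\min_\alpha\ \mathcal J(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le c_ip_i,\quad y^T\alpha=0. \tag{IO}$$

We call $c_ip_i$ the *weight* of sample $i$, and we consider positive weights throughout. Except in Lemma 1 and Section 5, $K$ is positive definite, as in (Zhou, Kang, and Spanos 2017). The solution $\alpha^*(p)$ is then unique. For any labels, every positive definite $Q$ comes from the linear kernel on $N$ linearly independent points of $\mathbb R^N$.

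**Example 1** *If all weights equal $C$, the map $C\mapsto\alpha^*$ is the regularization path of the standard soft-margin SVM.*

**Definition 1 (Word of a Solution)** *The word of a feasible $\alpha$ is the string in $\{\mathsf O,\mathsf U,\mathsf B\}^N$ whose $i$-th letter is*

- *$\mathsf O$ if $\alpha_i=0$ (non-support vector);*
- *$\mathsf U$ if $0<\alpha_i<c_ip_i$ (unbounded support vector);*
- *$\mathsf B$ if $\alpha_i=c_ip_i$ (bounded support vector).*

*The three index sets are denoted by $\mathcal O,\mathcal U,\mathcal B$. The word is non-degenerate if $\mathcal U$ meets both classes.*

**Definition 2 (Critical Region)** *The critical region of a word is the set of $p$ at which an optimal solution has that word. The word occurs if this set is nonempty.*

Words correspond one-to-one to the active sets and sample partitions of (Zhou, Kang, and Spanos 2017), and the notion of non-degeneracy is theirs. A feasible $\alpha$ is optimal exactly when, for some bias $b$, the vector $g=Q\alpha+by-\mathbf 1$ satisfies

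$$g_i\ge0\ \text{ on }\mathcal O,\qquad g_i=0\ \text{ on }\mathcal U,\qquad g_i\le 0\ \text{ on }\mathcal B. \tag{1}$$

These conditions are preserved by convex combinations. Hence each critical region is convex, and for positive definite $K$ the map $\alpha^*$ is affine on it.

## 3 Deriving the Worst-Case Number of Regions

**An Exclusion Principle** The *mirror* of a word is obtained by exchanging $\mathsf O$ and $\mathsf B$. Put

$$P_N=\big(3^{\lfloor N/2\rfloor}-2^{\lfloor N/2\rfloor}\big)\big(3^{\lceil N/2\rceil}-2^{\lceil N/2\rceil}\big).$$

This is the number of non-degenerate words when the class sizes differ by at most one.

**Theorem 1** *Let $K$ be positive definite. A word other than $\mathsf U\cdots\mathsf U$ and its mirror cannot both occur, even at different weights. Consequently there are at most $(3^N+1)/2$ nonempty critical regions, and at most $(P_N+1)/2$ of them are non-degenerate.*

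**Remark** The bound holds for every $\mathbb P$ and includes lower-dimensional regions. To approach it, a construction cannot reserve any sample for a fixed role, not even to fix the bias.

**Certifying That a Word Occurs** Our lower bounds use only solutions that survive perturbation.

**Definition 3 (Strict Solution)** *A solution of (IO) is strict if both inequalities in (1) are strict, $\mathcal U\neq\emptyset$, and $Q$ is positive definite on the vectors in $y^\perp$ that are supported on $\mathcal U$.*

**Lemma 1** *Let $K$ be positive semidefinite.*

- *A strict solution is the only optimum, and its word persists at all nearby weights.*
- *Take finitely many strict solutions for the linear kernel on one data set. For all large $\sigma$, their words also have strict solutions for the Gaussian kernel $\exp(-\|x-x'\|^2/2\sigma^2)$, with the weights multiplied by $\sigma^2$.*

The second part uses the wide-bandwidth limit studied in (Keerthi and Lin 2003). Rescaling the data gives any prescribed bandwidth. Next we allow one multiplier per class, as in the convex hull view of the SVM (Bennett and Bredensteiner 2000).

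**Definition 4 (Certificate)** *A certificate for a word consists of $u\in\mathbb R^N$ with $y^Tu=0$ and numbers $\lambda_+,\lambda_-$, such that $r_i=(Qu)_i-\lambda_{y_i}$ satisfies*

$$u_i=0<r_i\ \text{ on }\mathcal O,\qquad u_i>0=r_i\ \text{ on }\mathcal U,\qquad u_i>0>r_i\ \text{ on }\mathcal B .$$

**Lemma 2** *Let $K$ be positive definite, and let a word with $\mathcal U\ne\emptyset$ have a certificate.*

- *The number $t=(\lambda_++\lambda_-)/2$ is positive. If the weights equal $u_i/t$ on $\mathcal B$ and exceed $u_i/t$ elsewhere, then $u/t$ is a strict solution with this word.*
- *Every word obtained by changing some letters $\mathsf U$ into $\mathsf B$ also has a certificate.*

**A Convex Problem That Imitates a Concave One** The concave function $-\|z-\frac12\mathbf 1\|^2$ has a stationary point on each of the $3^m$ faces of $[0,1]^m$, with multipliers of the correct sign for minimization. The next lemma lets a convex problem with one free scalar reproduce this behavior.

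Let $T$ be an $m\times m$ lower triangular matrix with all diagonal entries $-\frac12$. For $\delta>0$ put $v_i=(-\delta)^i$, $q_i=(-\delta^2)^i$ and $D=\mathrm{diag}(\delta^{3i})$. Define a symmetric matrix $G$ by

$$G_{ik}=G_{ki}=q_iv_k+\delta^{3i}T_{ik}\qquad(k\le i). \tag{2}$$

**Lemma 3** *For fixed $T$ and all small $\delta$, the matrix $G$ is positive definite and*

$$G-qv^T=D(T+R), \tag{3}$$

*where $R$ is strictly upper triangular with entries $O(\delta)$.*

**A Data Set That Attains the Bound** Take $m=N$ and $T=-\frac12I$ in (2), and set

$$y_i=(-1)^i,\qquad M=I-\tfrac1{2N}\mathbf 1\mathbf 1^T,\qquad Q=MGM. \tag{4}$$

**Theorem 2** *Let $N\ge2$, let $\delta$ be small enough, and take $\mathbb P=[0,1]^N$ with a large enough common cost. The matrix $Q$ in (4) is positive definite. A word has a full-dimensional critical region whenever*

1. *it contains both $\mathsf O$ and $\mathsf U$;*
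2. *its first letter other than $\mathsf U$ is $\mathsf B$;*
3. *each class has a support vector after the first $\mathsf O$.*

*There are at least $(3^N-1)/2-15\cdot2^N$ such words, and at least $(P_N-1)/2-15\cdot2^N$ of them are non-degenerate. The same words have full-dimensional regions for a data set in $\mathbb R^N$ with the Gaussian kernel.*

**Remark** By Theorems 1 and 2, the largest number of critical regions is $\frac123^N-O(2^N)$. For even $N$, the largest number of non-degenerate regions is

$$\tfrac12\,3^N-6^{N/2}+O(2^N).$$

An affine formula for $\alpha^*$ on an open set determines its word. Therefore no two of these regions can share a closed form in the list that PDM stores.

## 4 Equal Weights and the Regularization Path

With equal weights, $u=\alpha/C$ minimizes $\frac12u^TQu-C^{-1}\mathbf 1^Tu$ over a fixed set. The two class sums of $u$ are therefore equal and monotone along the path. Our construction keeps them almost constant, by choosing the values of unbounded support vectors to offset earlier letters.

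**Keeping the Class Sums in Place** A *rule* is a list of affine functions $\tau_k(z_1,\dots,z_{k-1})$, $k=1,\dots,n$. It assigns a *trajectory* $z\in\mathbb R^n$ to each word of length $n$. The entry $z_k$ is $0$, $\tau_k(z_1,\dots,z_{k-1})$ or $1$ when the $k$-th letter is $\mathsf O$, $\mathsf U$ or $\mathsf B$, respectively.

**Definition 5 (Balanced Family)** *A set $W$ of words of length $n$ is balanced if there are a rule and a number $\mu$ such that the trajectory of every word in $W$ satisfies $0<\tau_k<1$ for all $k$ and $|\sum_kz_k-\mu|\le\frac14$.*

**Proposition 1** *Let $W$ be a balanced family of length $n\ge1$, and let $N\in\{2n+4,2n+5\}$. There are $N$ samples with a positive definite kernel matrix for which at least $|W|^2$ non-degenerate words have strict solutions at equal weights.*

The constant rule $\tau_k=\frac12$ balances all words with equally many letters $\mathsf O$ and $\mathsf B$. For $n=8$ there are $1107$ of them, so 20 samples already give a path with more than $1.2$ million pieces. This rule loses a factor of order $N$ against $3^N$. Feedback removes the loss.

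**Lemma 4** *For every $n\ge1$ there is a balanced family of at least $3^n/256$ words.*

**The Length of the Path** Combining these results with Theorem 1 gives the exact order.

**Theorem 3** *For a positive definite kernel matrix, the regularization path of $N$ samples has at most $(3^N+1)/2$ affine pieces. For every $N\ge6$ there are $N$ samples in $\mathbb R^N$, with a positive definite kernel matrix, whose path has at least $2^{-16}\,3^{N-5}$ non-degenerate pieces. The kernel may be taken linear or Gaussian.*

**Remark** In the worst case, one parameter produces as many regions as $N$ parameters, up to a constant factor. Lowering the dimension of $\mathbb P$ cannot by itself improve the order of the bound.

## 5 Semi-Supervised Learning

In the semi-supervised SVM (S³VM) as formulated by (Zhou, Kang, and Spanos 2017), labeled samples have weight $C_1$. Each unlabeled point enters twice: with label $+1$ and weight $C_2p_i$, and with label $-1$ and weight $C_2(1-p_i)$. Repeated points make $K$ singular, and the base of the exponential changes.

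**Theorem 4** *For an S³VM with $\ell$ labeled and $n$ unlabeled points, at most $3^\ell5^n$ words occur for $p\in(0,1)^n$. For $\ell=2$ and every $n\ge2$, there is an instance in $\mathbb R^{n+1}$ with at least $5^{n-1}$ non-degenerate, full-dimensional critical regions. The kernel may be taken linear or Gaussian.*

## 6 Conclusion

For positive definite kernel matrices, the finiteness theorem behind PDM can be sharpened to half of all sample partitions, and asymptotically no further. A single regularization path can visit a constant fraction of them.

These results count regions and do not bound the number that a particular run of PDM visits. The constructions use high dimension and widely separated scales. We have not determined the best constants in Theorems 3 and 4, or the growth rate for the Gaussian kernel in fixed dimension.

## Supplementary Material

In every limit $\delta\to0$, the sample size is fixed. There are finitely many words, so one sufficiently small $\delta$ serves all of them.

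### A. Proof of Theorem 1

Let $\alpha,\alpha'$ be solutions with mirrored words, possibly at different weights. Let $g,g'$ be their vectors from (1). Since $y^T(\alpha-\alpha')=0$,

$$(\alpha-\alpha')^TQ(\alpha-\alpha')=\sum_i(\alpha_i-\alpha_i')(g_i-g_i').$$

If the $i$-th letters are $(\mathsf U,\mathsf U)$, the summand is zero. If they are $(\mathsf O,\mathsf B)$, then $\alpha_i=0<\alpha'_i$ and $g_i\ge0\ge g_i'$, so the summand is nonpositive. The case $(\mathsf B,\mathsf O)$ is symmetric. Positive definiteness gives $\alpha=\alpha'$, which rules out the last two cases. Thus the word is $\mathsf U\cdots\mathsf U$.

Mirroring is an involution with one fixed word, and it preserves non-degeneracy. This gives the first bound. For class sizes $N_\pm$, the number of non-degenerate words is

$$(3^{N_+}-2^{N_+})(3^{N_-}-2^{N_-})=3^N+2^N-3^N\big[(2/3)^{N_+}+(2/3)^{N_-}\big].$$

By convexity this is at most $P_N$, which gives the second bound. ∎

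### B. Proofs of Lemmas 1–3

**Lemma 1.** Fix $\alpha_i=0$ on $\mathcal O$, and set $\alpha_i$ equal to its weight on $\mathcal B$. The equations $g_{\mathcal U}=0$ and $y^T\alpha=0$ form a square system in $(\alpha_{\mathcal U},b)$. It is nonsingular. Indeed, $Q_{\mathcal{UU}}e+\beta y_{\mathcal U}=0$ and $y_{\mathcal U}^Te=0$ imply $e^TQ_{\mathcal{UU}}e=0$, so $e=0$ and then $\beta=0$.

The solution is thus continuous in $Q$ and the weights, and all strict inequalities survive small perturbations. Suppose the perturbed symmetric matrix $Q$ is positive semidefinite on $y^\perp$. For every feasible $\alpha'$,

$$\mathcal J(\alpha')-\mathcal J(\alpha)=g^T(\alpha'-\alpha)+\tfrac12(\alpha'-\alpha)^TQ(\alpha'-\alpha),$$

and both terms are nonnegative. The first vanishes only if $\alpha'=\alpha$ off $\mathcal U$. The second then vanishes only if $\alpha'=\alpha$. This proves the first part, together with stability under such perturbations of $Q$.

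For the Gaussian kernel,

$$\sigma^2\kappa(x_i,x_k)=\sigma^2-\tfrac12\|x_i\|^2-\tfrac12\|x_k\|^2+x_i^Tx_k+O(\sigma^{-2}).$$

The first three terms contribute nothing to the dual objective when $y^T\alpha=0$. The Gaussian objective at $\sigma^2\alpha$ therefore equals $\sigma^2(\frac12\alpha^TQ_\sigma\alpha-\mathbf 1^T\alpha)$, where $Q_\sigma\to Q$ and $Q_\sigma$ is positive semidefinite on $y^\perp$. Stability gives the second part. ∎

**Lemma 2.** The class sums of $u$ agree and $u^Tr\le0$, so

$$0<u^TQu=u^Tr+t\,\mathbf 1^Tu\le t\,\mathbf 1^Tu.$$

Hence $t>0$. With $\alpha=u/t$ and $b=(\lambda_--\lambda_+)/(2t)$ we get $g=r/t$, which proves the first part.

For the second, let $S=\mathcal U\cup\mathcal B$, and let $\chi\in\mathbb R^S$ indicate the letters to be changed. As in Lemma 1, the system $Q_{SS}e+\beta y_S=-\chi$, $y_S^Te=0$ has a solution. Extend $e$ by zeros. Replace $u$ by $u+\varepsilon e$ and $\lambda_\pm$ by $\lambda_\pm\mp\varepsilon\beta$. Then $r_S$ changes by $-\varepsilon\chi$, and all existing strict inequalities survive for small $\varepsilon>0$. ∎

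**Lemma 3.** The diagonal entries of $D^{-1/2}GD^{-1/2}$ equal $\frac12$. For $k<i$, its $(i,k)$ entry is

$$(-1)^{i+k}\delta^{(i-k)/2}+\delta^{3(i-k)/2}T_{ik}.$$

The matrix therefore tends to $\frac12I$, and $G$ is positive definite for small $\delta$. Define $R$ by (3). It vanishes on and below the diagonal by (2). For $k>i$,

$$R_{ik}=(-1)^{i+k}\big(\delta^{2(k-i)}-\delta^{k-i}\big)+\delta^{3(k-i)}T_{ki}=O(\delta).\qquad∎$$

### C. Proof of Theorem 2

The eigenvalues of $M$ are $1$ and $\frac12$, so $Q$ is positive definite by Lemma 3.

Fix a word satisfying conditions 1–3, and put $S=\mathcal U\cup\mathcal B$. Let $j$ be the position of its first $\mathsf B$ and $l$ that of its first $\mathsf O$. Let $a_+,a_-$ be the last elements of $S$ in the two classes. Then

$$j<l<\min(a_+,a_-).$$

By Lemma 2, it suffices to certify the word with the same set $\mathcal O$, with $\mathsf B$ at $j$, and with $\mathsf U$ on $S\setminus\{j\}$.

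**The linear system.** Write $u=\mathbf 1+\Delta$, with $\Delta_i=-1$ on $\mathcal O$. Introduce two scalars $\nu_\pm$ and put

$$r_i=(G\Delta)_i+\delta^{3a_\pm}\nu_\pm\qquad(y_i=\pm1).$$

We impose the following $|S|+2$ equations on the $|S|+2$ unknowns $\Delta_S,\nu_\pm$:

$$r_i=0\ \ (i\in S\setminus\{j\}),\qquad v^T\Delta=0,\qquad \sum_{y_i=1}u_i=\sum_{y_i=-1}u_i=N. \tag{5}$$

The last two equations give $y^Tu=0$ and $Mu=\Delta$. Hence $Qu=MG\Delta$ differs from $G\Delta$ by a multiple of $\mathbf 1$, and $r$ has the form required in Definition 4. It remains to solve (5) and check the signs.

**Rescaling.** Put $\Delta_i=\delta^{l-i}\xi_i$ for $i<l$, and $\Delta_i=\xi_i$ for $i\ge l$. Thus $\xi_i=-1$ on $\mathcal O$. Define $Z_0=0$ and $Z_i=\xi_i-Z_{i-1}$, so that $Z_i=\sum_{k\le i}(-1)^{i+k}\xi_k$. Below, $O(\delta)$ denotes a linear form in $(\xi,\nu)$ with coefficients $O(\delta)$.

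First,

$$(-\delta)^{-l}\,v^T\Delta=Z_l+O(\delta). \tag{6}$$

Next, for $i<l$,

$$\delta^{-2i-l}\,r_i=\tfrac12\xi_i-Z_{i-1}+O(\delta). \tag{7}$$

Here the columns $k\le i$ of $G$ give the displayed terms exactly. A column with $i<k\le l$ carries the factor $\delta^{k-i}$, and a column with $k>l$ carries $\delta^{2k-i-l}$. The multiplier carries $\delta^{3a_\pm-2i-l}$. All these exponents are positive integers.

For $i\ge l$, use $v^T\Delta=0$ and (3). Since $R$ is strictly upper triangular,

$$r_i=\delta^{3i}\big(-\tfrac12\xi_i+O(\delta)\big)+\delta^{3a_\pm}\nu_\pm\qquad(y_i=\pm1). \tag{8}$$

For $i\in S$ we divide (8) by $\delta^{3i}$. The coefficient of $\nu_\pm$ becomes $1$ if $i=a_\pm$, and $O(\delta)$ otherwise.

Finally, with class sizes $N_\pm$, the last two equations of (5) read

$$\sum_{i\ge l,\ y_i=\pm1}\xi_i+O(\delta)=N-N_\pm. \tag{9}$$

**The limit system.** Set $\delta=0$ in these rescaled equations. Equation (8) gives $\xi_i=0$ for $i\in S\setminus\{a_+,a_-\}$ with $i>l$. Then (9) and (8) give

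$$\xi_{a_\pm}=N-N_\pm+|\{i\in\mathcal O:y_i=\pm1\}|>0,\qquad \nu_\pm=\tfrac12\xi_{a_\pm}>0.$$

For $i<l$ with $i\ne j$, equation (7) gives $\xi_i=2Z_{i-1}$, that is, $Z_i=Z_{i-1}$. Hence $Z_{j-1}=0$ and $Z_{l-1}=Z_j=\xi_j$. Equation (6) now reads $0=Z_l=-1-\xi_j$, so $\xi_j=-1$. This determines all remaining unknowns.

The square limit system has exactly one solution, so it is nonsingular. For small $\delta$, system (5) therefore has a solution whose rescaled unknowns converge to these values.

**Signs.** For $i\in S$, the limit of $u_i$ is at least $1$. By (7), $\delta^{-2j-l}r_j\to-\frac12$, so $r_j<0$. For $i\in\mathcal O$ we have $i\ge l$ and $\xi_i=-1$, so both terms in (8) are positive. We have a certificate.

Lemma 2 now gives a strict solution with the original word. Choose the common cost larger than all of the finitely many weights used. Lemma 1 gives full-dimensional regions in $(0,1)^N$, and also the Gaussian version.

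**Counting.** By mirroring, condition 2 holds for exactly $(3^N-1)/2$ words, and for exactly $(P_N-1)/2$ non-degenerate words. At most $2\cdot2^N$ words violate condition 1.

Suppose the first $\mathsf O$ is at $l$ and condition 3 fails. Then one class has only $\mathsf O$ after $l$. The labels alternate, so the other class has at most $\lceil(N-l)/2\rceil$ positions there. The number of such words is at most

$$\sum_{l=1}^N2^{l-1}\cdot2\cdot3^{\lceil(N-l)/2\rceil}\le\sqrt3\;2^N\sum_{k\ge0}\Big(\frac{\sqrt3}{2}\Big)^k<13\cdot2^N.$$

Subtracting the exceptions proves both counts. ∎

### D. Proof of Proposition 1

**The samples.** Let $m=2n$. The *main* samples are $1,\dots,n$ with label $+1$ and $n+1,\dots,m$ with label $-1$. Add samples $a_+,e_+$ with label $+1$ and $a_-,e_-$ with label $-1$. If $N$ is odd, add one more positive sample $e_0$. If $N$ is even, omit every term that involves $e_0$.

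For $u\in\mathbb R^N$, let $z\in\mathbb R^m$ be its main coordinates and $s_\pm$ its class sums. Replacing $u_{a_\pm}$ by $s_\pm$ is an invertible linear change of coordinates.

Apply the rule of $W$ separately to each block of $n$ main samples. This gives affine functions $\tau_1,\dots,\tau_m$ of $z$. Write

$$\tfrac12\big(\tau_i(z)-z_i\big)=(Tz+\theta)_i.$$

The matrix $T$ is lower triangular with diagonal $-\frac12$. Take $G,q,v,D$ from (2), and put $s_0=\mu+\frac32$. For $\Lambda>0$, define $Q$ by $\frac12u^TQu=E$, where

$$\begin{aligned}E={}&\tfrac12\Big\|G^{1/2}z+G^{-1/2}\big(u_{e_+}D\theta-(s_+-s_0u_{e_+})\,q\big)\Big\|^2+\tfrac12\big(s_+^2+s_-^2\big)\\&+\tfrac\Lambda2\Big[(s_+-u_{e_+})^2+(s_+-u_{e_-})^2+(s_++u_{e_0})^2\Big].\end{aligned}$$

This is a sum of squares of linear forms. If $E=0$, then successively $s_\pm=0$, $u_{e_\pm}=u_{e_0}=0$ and $z=0$. Hence $Q$ is positive definite.

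Take partial derivatives in the new coordinates, and set $\lambda_\pm=\partial E/\partial s_\pm$. By the chain rule, the vector $r$ of Definition 4 satisfies

$$r_{a_\pm}=0,\qquad r_i=\partial E/\partial u_i\quad(i\ne a_\pm).$$

**The certificates.** Fix two words of $W$ and assign them to the two main blocks. Assign $\mathsf U$ to $a_\pm$, $\mathsf B$ to $e_\pm$ and $\mathsf O$ to $e_0$. Set

$$u_{e_\pm}=1,\qquad u_{e_0}=0,\qquad s_+=s_-=s_0+v^Tz.$$

Then $y^Tu=0$. By (3), the main part of $r$ is

$$Gz+D\theta-qv^Tz=D\big((T+R)z+\theta\big). \tag{10}$$

Fix $z_i=0$ at the letters $\mathsf O$ and $z_i=1$ at the letters $\mathsf B$. At the letters $\mathsf U$, solve $((T+R)z+\theta)_i=0$. Every principal submatrix of $T$ is invertible. So for small $\delta$ there is a solution, and it converges to the two trajectories as $\delta\to0$.

In that limit, $z_i=\tau_i\in(0,1)$ at each $\mathsf U$. Also $(Tz+\theta)_i$ equals $\tau_i/2>0$ at each $\mathsf O$ and $(\tau_i-1)/2<0$ at each $\mathsf B$. By (10), all main conditions of Definition 4 hold for small $\delta$.

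Since $v^Tz\to0$ and $W$ is balanced, the numbers

$$u_{a_\pm}=\mu+\tfrac12+v^Tz-\sum_{i\le m,\ y_i=\pm1}z_i$$

have limits in $[\frac14,\frac34]$. Fix $\delta$ so small that, for all pairs of words, the main conditions hold and $u_{a_\pm}\in(0,1)$. In particular $s_+>1$.

The vectors $u$ and expression (10) do not depend on $\Lambda$. We have $r_{e_0}=\Lambda s_+>0$. Each $r_{e_\pm}$ is $-\Lambda(s_+-1)$ plus a term independent of $\Lambda$. One large $\Lambda$ therefore completes all $|W|^2$ certificates.

In each certificate, $u_i=1$ on $\mathcal B$ and $u_i<1$ elsewhere. Lemma 2 gives a strict solution with every weight equal to $C=1/t$. Its word is non-degenerate because $a_+,a_-\in\mathcal U$. ∎

### E. Proofs of Lemma 4 and Theorem 3

**Lemma 4.** Put $L_k=1500+n-k$ and $d_k=\sum_{i\le k}(z_i-\frac12)$, with $d_0=0$. Use the rule

$$\tau_k=\frac12-\frac{4\,d_{k-1}}{L_{k-1}}.$$

Draw a word uniformly at random. Fix $k$, and abbreviate $L=L_{k-1}$, $\eta=4/L$ and $d=d_{k-1}$. Given the earlier letters, $d_k$ equals $d-\frac12$, $(1-\eta)d$ or $d+\frac12$, each with probability $\frac13$.

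Since $\eta\le\frac16$, we have $(1-\eta)^2\le1-\frac32\eta$ and $(1-\eta)^4\le1-3\eta$. Therefore

$$\mathbb E d_k^2\le\Big(1-\frac2L\Big)\mathbb Ed^2+\frac16,\qquad \mathbb Ed_k^4\le\Big(1-\frac4L\Big)\mathbb Ed^4+\mathbb Ed^2+\frac1{24}.$$

If $\mathbb Ed^2\le L/6$ and $\mathbb Ed^4\le L^2/12$, the right sides are at most $(L-1)/6$ and $(L^2-2L+\frac12)/12$. Induction gives

$$\mathbb Ed_k^2\le L_k/6,\qquad\mathbb Ed_k^4\le L_k^2/12.$$

Now $\tau_k\notin(0,1)$ means $|d_{k-1}|\ge L_{k-1}/8$. By Markov's inequality, the probability that this happens for some $k$ is at most

$$\sum_{L>1500}\frac{8^4}{12L^2}<\frac{342}{1500}<\frac14.$$

Also $\Pr(|d_n|\ge32)\le250/1024<\frac14$. Hence at least half of all words have every $\tau_k\in(0,1)$ and $|d_n|<32$.

Cover $[-32,32]$ by 128 closed intervals of length $\frac12$. One of them contains $d_n$ for at least $3^n/256$ of these words. Take $\mu$ to be its midpoint plus $n/2$. ∎

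**Theorem 3.** Each word occurs on an interval of $C$ on which $\alpha^*$ is affine, so Theorem 1 gives the upper bound.

For the lower bound, take $n=\lfloor(N-4)/2\rfloor$. Lemma 4 and Proposition 1 give at least $2^{-16}3^{2n}\ge2^{-16}3^{N-5}$ non-degenerate words with strict solutions. By Lemma 1, each persists on an open interval of $C$. The same holds for the Gaussian kernel, since multiplying all weights by $\sigma^2$ keeps them equal.

On such an interval, the affine formula for $\alpha^*$ shows which coordinates are identically $0$ and which are identically $C$. Different words therefore give different pieces. ∎

### F. Proof of Theorem 4

**Upper bound.** If an unlabeled point has decision value $h$, its two copies have $g=h-1$ and $g=-h-1$. At least one of these is negative, so by (1) at least one copy has the letter $\mathsf B$. This leaves five pairs of letters per unlabeled point, and three letters per labeled point.

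**Lower bound.** Index the unlabeled points by $0,\dots,m$, where $m=n-1$. Take $T=-\frac12I$ in (2), and define

$$A=\varepsilon\begin{pmatrix}1+q^TG^{-1}q&-q^T\\-q&G\end{pmatrix},\qquad\varepsilon>0.$$

This matrix is positive definite, by Lemma 3 and its Schur complement.

For $z\in\{0,\pm1,\pm2\}^m$, put $h=(v^Tz,z)$ and $\beta=Ah$. By (3),

$$\beta_i=\varepsilon\delta^{3i}\big(-\tfrac12z_i+O(\delta)\big)\qquad(i\ge1).$$

Choose $\delta$ so small that, for all $z$, we have $|h_0|<1$, and $\beta_ih_i<0$ whenever $|h_i|=2$. Then choose $\varepsilon$ so small that $\|\beta\|_1<\frac14$ for all $z$.

Let $\phi_0,\dots,\phi_m\in\mathbb R^n$ have Gram matrix $A^{-1}$. The unlabeled points are $(0,\phi_i)$. The labeled points are $(\pm1,0)$, with labels $\pm1$. Use the linear kernel and $C_1=C_2=1$.

Give the labeled points the dual values $\frac12(1\mp\sum_i\beta_i)\in(0,1)$. For unlabeled point $i$, choose $p_i$ and the dual values $\alpha_i^\pm$ of its two copies from the table.

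| $h_i$ | $p_i$ | $\alpha_i^+$ | $\alpha_i^-$ | Letters |
|---|---|---|---|---|
| $2$ | $1+\beta_i$ | $0$ | $-\beta_i$ | $\mathsf{OB}$ |
| $1$ | $3/4$ | $1/4+\beta_i$ | $1/4$ | $\mathsf{UB}$ |
| in $(-1,1)$ | $(1+\beta_i)/2$ | $p_i$ | $1-p_i$ | $\mathsf{BB}$ |
| $-1$ | $1/4$ | $1/4$ | $1/4-\beta_i$ | $\mathsf{BU}$ |
| $-2$ | $\beta_i$ | $\beta_i$ | $0$ | $\mathsf{BO}$ |

In every row, $p_i\in(0,1)$ and $\alpha_i^+-\alpha_i^-=\beta_i$. Hence $y^T\alpha=0$, and the normal vector of the classifier is $w=(1,\sum_i\beta_i\phi_i)$. With $b=0$, the labeled points have margin $1$ and the unlabeled points have decision values $A^{-1}\beta=h$. So (1) holds with strict inequalities.

The set $\mathcal U$ contains both labeled points and at most one copy of each unlabeled point. These points are affinely independent, which is the definiteness condition in Definition 3. Each solution is therefore strict and non-degenerate.

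Different $z$ give different words. Lemma 1 yields $5^{n-1}$ full-dimensional regions for the linear kernel, and for the Gaussian kernel with $C_1=C_2=\sigma^2$. ∎
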